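\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\sr}{\mathrm{sr}}
\newcommand{\calb}{\mathcal{B}}
\newcommand{\calx}{\mathcal{X}}

\title{\Large A short proof of the $(3+\epsilon)$-approximation for the minimum sum of radii problem with outliers, and an extension to generalized lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the minimum sum of radii problem with outliers, all but $m$ points of a metric space must be covered by at most $k$ balls of minimum total radius. Buchem, Ettmayr, Rosado, and Wiese gave a deterministic polynomial time $(3+\epsilon)$-approximation algorithm for it. Their proof is long, and the recent approximation scheme that implies their result needs still more machinery.

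We give a short, self-contained proof of their theorem. It keeps their idea of opening one cluster per connected component of tight balls. We find the balls by bisection and by swapping neighbors in a list, and we bound the radius of a component using the centroid of a heaviest induced tree. The same proof gives the ratio $3+\epsilon$ under generalized lower bounds, where they obtained $3.5+\epsilon$.
\end{abstract}

\section{Introduction.}

Center-based clustering summarizes a data set by a few balls. If only the largest radius is charged, as in $k$-\textsc{Center}, nothing keeps the other balls small. Charging every radius leads to the \textsc{Minimum Sum of Radii with Outliers} problem. Its input is a metric space $(X,d)$ on $n$ points and integers $1\le k\le n$ and $m\ge0$. A solution consists of at most $k$ balls $B(i,r):=\{j\in X:d(i,j)\le r\}$, with centers $i\in X$, that together contain at least $n-m$ points. Its cost is the sum of the radii, and $\OPT$ is the minimum cost. The case $m=0$ is \textsc{Minimum Sum of Radii}.

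For $m=0$, Charikar and Panigrahy~\cite{CP} obtained the ratio $3.504+\epsilon$, and Friggstad and Jamshidian~\cite{FJ} lowered it to $3.389$. Ahmadian and Swamy~\cite{AS} achieved $12.365$ with outliers, even with lower bounds on the cluster sizes. Buchem, Ettmayr, Rosado, and Wiese~\cite{BERW} then reached $3+\epsilon$ with and without outliers, and $3.5+\epsilon$ under a general form of lower bounds.

Without lower bounds, better ratios are now known. Grandoni, Gupta, and Yadav~\cite{GGY} gave a randomized PTAS for $m=0$, based on a dynamic program over random hierarchical partitions and a recursive bi-point rounding. Feng et al.~\cite{Feng} gave a deterministic PTAS with outliers. It tracks balls that are shared between the regions of a recursive partition, and it generates the partitions using expander walks and hitting sets. We do not compete with these ratios. Our aim is a proof of the theorem of~\cite{BERW} that is much simpler than both the original proof and the route through a PTAS.

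\subsection{Our contribution.}

Our proof consists of two lemmas about $\nu(F)$, the largest total radius of pairwise disjoint balls in a family $F$. The first finds a family that covers enough points, has few enough connected components, and has $\nu$ essentially at most $\OPT$. The second covers each component $C$ by one ball of radius $3\nu(C)$. This plan, including the bound $3\nu(C)$, is due to~\cite{BERW}. We simplify both steps (see Table~\ref{tab}).

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & Buchem et al.~\cite{BERW} & this paper\\
\hline
choice of the multiplier & breakpoint search, phase by phase & plain bisection\\
combining two runs & orderly structured sets, four-case rounding & swaps in a list\\
radius of a component & systems of paths in an auxiliary graph & one induced tree\\
lower bounds & second radius analysis, $3.5+\epsilon$ & same analysis, $3+\epsilon$\\
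\hline
\end{tabular}
\caption{\label{tab}The steps of the two proofs.}
\end{table}

For the first lemma, we take the lists of tight balls for two nearby Lagrangian multipliers and slide one list through the other. The output is a prefix of one of the intermediate lists. A single inequality bounds its cost and also handles both ends of the bisection, and the outliers need no dual variable of their own. For the second lemma, we take a heaviest induced tree in the intersection graph of the balls and use its centroid. The resulting center is the center of a ball of the component, which is why lower bounds cost nothing extra.

Several other ingredients come from earlier work, and we prove all that we use. Guessing the largest balls, the dual ascent, and its continuity (Lemma~\ref{lem:cont}) go back to~\cite{CP}, who build on Jain and Vazirani~\cite{JV}. Their use with outliers, the separate treatment of the last ball, and the argument for a large multiplier come from~\cite{AS}. Mixing two lists and stopping once enough points are covered appears in~\cite{BERW}. There, one step of the mixing can change many of the selected balls, whereas one of our swaps affects at most two.

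\subsection{Other related work.}

Gibson et al.~\cite{Gibson} proved that \textsc{Minimum Sum of Radii} is $\mathsf{NP}$-hard and gave a quasi-polynomial time approximation scheme. Our use of induced trees has an unweighted precursor: Erd\H{o}s, Saks, and S\'os~\cite{ESS} showed that a connected graph of radius $R$ has an induced tree with at least $2R-1$ vertices.

\section{$(3+\epsilon)$-approximation algorithm with and without outliers.}
\label{sec:main}

It suffices to consider the at most $n^2$ balls $B(i,d(i,j))$ with $i,j\in X$. Every ball $B$ comes with its center and its radius $r_B$, so different balls may contain the same points. For a family $F$ of balls, let $X(F)$ be their union and let $\sr(F):=\sum_{B\in F}r_B$.

\begin{defn}
The \emph{intersection graph} of $F$ has vertex set $F$, and two balls are adjacent if they share a point of $X$. Its connected components are the \emph{components} of $F$, and $\comp(F)$ is their number. We let $\nu(F)$ be the maximum of $\sr(D)$ over all $D\subseteq F$ whose balls are pairwise disjoint.
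\end{defn}

Directly from the definition, for all families $F,H$ we have
\begin{equation}\label{eq:add}
\comp(F\cup H)\le\comp(F)+|H|
\qquad\text{and}\qquad
\nu(F)\le\nu(H)+\sr(F\setminus H).
\end{equation}
The next two lemmas are proved in Subsections~\ref{sub:compute} and~\ref{sub:round}.

\begin{lem}\label{lem:compute}
Suppose we are given $X'\subseteq X$, integers $1\le q,k'\le n$, a number $\rho\ge0$, and a family $\calb$ of balls of radius at most $\rho$ that covers $X'$. Assume that some unknown family $O'\subseteq\calb$ of at most $k'$ balls covers at least $q$ points of $X'$. Then in polynomial time we can compute a family $F\subseteq\calb$ that covers at least $q$ points of $X'$ and satisfies
\[
\comp(F)\le k'\qquad\text{and}\qquad\nu(F)\le\sr(O')+3\rho .
\]
\end{lem}

\begin{lem}\label{lem:round}
Every family $C$ of balls with $\comp(C)=1$ contains a ball whose center is within distance $3\nu(C)$ of all points of $X(C)$.
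\end{lem}

Together they give the theorem of~\cite{BERW}.

\begin{thm}\label{thm:main}
For every fixed $\epsilon>0$, \textsc{Minimum Sum of Radii with Outliers} has a deterministic polynomial time $(3+\epsilon)$-approximation algorithm. In particular, so does \textsc{Minimum Sum of Radii}.
\end{thm}

\begin{proof}
Let $O$ be an optimal family of balls and let $t:=\lceil9/\epsilon\rceil$. We guess the family $G$ of the $\min\{t,|O|\}$ largest balls of $O$. That is, we try all $n^{O(t)}$ candidates, discard those for which the steps below fail, and return the cheapest feasible solution found.

Consider the correct guess, and put $X':=X\setminus X(G)$, $q:=|X'|-m$, and $k':=k-|G|$. If $q\le0$, let $F:=\emptyset$. Otherwise $G\ne O$, so $|G|=t$, and the smallest radius $\rho$ in $G$ is at most $\OPT/t$. Let $\calb$ consist of all balls of radius at most $\rho$. The assumption of Lemma~\ref{lem:compute} holds with $O':=O\setminus G$, and we let $F$ be the family that it computes.

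In both cases $F\cup G$ covers all but at most $m$ points. By~\eqref{eq:add}, it has at most $k$ components and $\nu(F\cup G)\le(1+3/t)\OPT$. For each component $C$ we open the cluster $X(C)$, using the best center among the centers of the balls in $C$. Since $\nu$ is additive over components, Lemma~\ref{lem:round} bounds the total cost by $3\nu(F\cup G)\le(3+\epsilon)\OPT$.
\end{proof}

\subsection{Computing a family with few components.}
\label{sub:compute}

We prove Lemma~\ref{lem:compute} using the standard dual ascent for a multiplier $\lambda\ge0$. Each point $j\in X'$ has a value $\alpha_j$, and we write $\alpha(S):=\sum_{j\in S\cap X'}\alpha_j$. A ball $B\in\calb$ is \emph{tight} if $\alpha(B)=r_B+\lambda$.

Initially all values are zero, all points of $X'$ are \emph{active}, and a list $L_\lambda$ is empty. We raise the values of the active points at unit rate until some ball that contains an active point is tight. We append one such ball to $L_\lambda$ and deactivate its points. We repeat this until no point is active. At the end, $L_\lambda$ covers $X'$ and the following properties hold.
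\begin{enumerate}[label=A\arabic*.,ref=A\arabic*,noitemsep,leftmargin=1.5cm]
\item\label{A1} Every $B\in\calb$ satisfies $\alpha(B)\le r_B+\lambda$, with equality for the balls in $L_\lambda$.
\item\label{A2} If a prefix of $L_\lambda$ covers $j\in X'$ but not $j'\in X'$, then $\alpha_j\le\alpha_{j'}$.
\item\label{A3} Each $j\in X'$ has maximum value within the ball that deactivated it. Hence $\alpha_j\ge\lambda/n$.
\end{enumerate}
There are at most $n$ rounds, and each multiplies the common denominator of the numbers involved by at most $n$. Thus the ascent takes polynomial time.

In the next two lemmas, $\alpha$ and $\alpha'$ are the final values for two multipliers $\lambda$ and $\lambda'$.

\begin{lem}[see \cite{CP,AS}]\label{lem:cont}
We have $\sum_{j\in X'}|\alpha_j-\alpha'_j|\le2^n|\lambda-\lambda'|$.
\end{lem}

\begin{proof}
Let $\delta:=|\lambda-\lambda'|$ and $e_j:=|\alpha_j-\alpha'_j|$. Number the points of $X'$ as $1,2,\dots$ in nondecreasing order of $\min\{\alpha_j,\alpha'_j\}$. Fix $j$, assume by symmetry that $\alpha_j\le\alpha'_j$, and let $B$ be the ball that deactivated $j$ in the run for $\lambda$. By~\ref{A1} we have $\alpha'(B)\le\alpha(B)+\delta$, that is,
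\[
e_j\le\delta+\sum_{i\in (B\cap X')\setminus\{j\}}(\alpha_i-\alpha'_i).
\]
If the term for $i$ is positive, then $\alpha'_i<\alpha_i\le\alpha_j$ by~\ref{A3}, and so $i<j$. Hence $e_j\le\delta+e_1+\dots+e_{j-1}$. Induction gives $e_j\le2^{j-1}\delta$, and we sum over $j$.
\end{proof}

The following inequality is our only comparison with the optimum. It rests on the fact that a prefix covers the points of smallest value, so we need not know which points $O'$ leaves out.

\begin{lem}\label{lem:bound}
Let $\lambda\le\lambda'$, and let $H$ be the union of a prefix of $L_\lambda$ and a prefix of $L_{\lambda'}$, either of which may be empty. If $H$ covers fewer than $q$ points of $X'$, then
\[
\nu(H)+(\comp(H)-k')\lambda+\lambda/n\ \le\ \sr(O')+2^{n+1}(\lambda'-\lambda).
\]
\end{lem}

\begin{proof}
Let $\alpha^-$ and $\alpha^+$ be the pointwise minimum and maximum of $\alpha$ and $\alpha'$. Let $U$ and $U^*$ be the sets of points of $X'$ covered by $H$ and by $O'$, respectively. We claim that
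\[
\nu(H)+\comp(H)\lambda\le\alpha^+(U),\qquad
\alpha^-(U)+\lambda/n\le\alpha^+(U^*),\qquad
\alpha^-(U^*)\le\sr(O')+k'\lambda.
\]
Adding these inequalities proves the lemma, since $\alpha^+(S)-\alpha^-(S)\le2^n(\lambda'-\lambda)$ for every set $S$ by Lemma~\ref{lem:cont}.

For the first inequality, take an inclusion-maximal disjoint family $D\subseteq H$ with $\sr(D)=\nu(H)$. It contains a ball of every component. By~\ref{A1}, each $B\in D$ satisfies $r_B+\lambda\le\alpha^+(B)$, and we sum over $D$.

For the second, let $j\in U$ and $j'\in X'\setminus U$. One of the two prefixes covers $j$ but not $j'$, so $\alpha^-_j\le\alpha^+_{j'}$ by~\ref{A2}. As $|U|<q\le|U^*|$, we can match each point of $U\cap U^*$ to itself and the points of $U\setminus U^*$ to distinct points of $U^*\setminus U$. At least one point of $U^*$ is left over, and it contributes at least $\lambda/n$ by~\ref{A3}.

The third follows by summing~\ref{A1} for $\lambda$ over the balls of $O'$.
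\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compute}]
If $\rho=0$, all balls are single points. Then $q\le k'$, and we return any $q$ of the balls that lie in $X'$. Assume now that $\rho>0$.

For a list $L$ of balls that covers $X'$, let $F(L)$ be the set of balls in its shortest prefix that covers at least $q$ points of $X'$. Let $H(L)$ be the set of balls in the prefix that is one entry shorter. Call $L$ \emph{good} if $\comp(F(L))\le k'$, and \emph{bad} otherwise. By~\eqref{eq:add}, a bad list satisfies $\comp(H(L))\ge k'$.

\emph{Bisection.} If $L_0$ is good, we return $F(L_0)$. Indeed, Lemma~\ref{lem:bound} with $\lambda=\lambda'=0$ gives $\nu(H(L_0))\le\sr(O')$, and the last ball adds at most $\rho$. So let $L_0$ be bad. For $\Lambda:=2nk'\rho$ the list $L_\Lambda$ is good, because otherwise Lemma~\ref{lem:bound} for $H(L_\Lambda)$, with $\lambda=\lambda'=\Lambda$, would give $2k'\rho\le\sr(O')\le k'\rho$. We bisect $[0,\Lambda]$, always keeping a bad list at the left end and a good list at the right end. After $O(n)$ steps we have $\lambda<\lambda'$ such that $L_\lambda$ is bad, $L_{\lambda'}$ is good, and $2^{n+1}(\lambda'-\lambda)\le\rho$.

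\emph{Swaps.} The concatenation $L_\lambda L_{\lambda'}$ is bad and $L_{\lambda'}L_\lambda$ is good. We transform the former into the latter by at most $n^2$ swaps of neighboring entries, preserving the order within each of the two lists. Some swap, say of positions $p$ and $p+1$, turns a bad list $M$ into a good list $M'$. We return $F(M')$.

For every length other than $p$, the prefixes of $M$ and $M'$ contain the same balls. Since $F(M)\ne F(M')$, the first $p-1$ entries must cover fewer than $q$ points of $X'$, and the first $p+1$ entries must cover at least $q$. So $H(M)$ contains the first $p-1$ entries, $F(M')$ lies within the first $p+1$, and $|F(M')\setminus H(M)|\le2$.

Finally, $H(M)$ is the union of a prefix of $L_\lambda$ and a prefix of $L_{\lambda'}$, and $\comp(H(M))\ge k'$. Thus~\eqref{eq:add} and Lemma~\ref{lem:bound} give
\[
\nu(F(M'))\le\nu(H(M))+2\rho\le\sr(O')+3\rho.\qedhere
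\]
\end{proof}

\subsection{Covering a component by one ball.}
\label{sub:round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We work in the intersection graph of $C$, with the radii as vertex weights. Then $\nu:=\nu(C)$ is the maximum weight of an independent set. In particular, each vertex has weight at most $\nu$, and each induced forest, being bipartite, has weight at most $2\nu$.

Let $T$ be an induced tree of maximum weight $W$, so that $W\le2\nu$. Let $u$ be a \emph{centroid} of $T$, that is, a vertex such that every component of $T-u$ has weight at most $W/2$. (To find one, direct each edge of $T$ towards its heavier side, breaking ties arbitrarily, and take a sink.) We call the components of $T-u$ \emph{branches}.

For a path $P$ that starts at $u$, put $\ell(P):=r_u+2\,\sr(P-u)$. Consecutive balls of $P$ share a point. By the triangle inequality, every point in the last ball of $P$ is therefore within distance $\ell(P)$ of the center of $u$. It remains to find, for each $v\in C$, a path $P$ from $u$ to $v$ with $\ell(P)\le3\nu$.

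If $v\in T$, the path in $T$ enters at most one branch, so $\ell(P)\le r_u+W\le3\nu$. Otherwise, take a path from $v$ to $T$ with the fewest edges and delete its last vertex. What remains is an induced path $Q$, disjoint from $T$, from $v$ to some vertex $y$. Moreover, $y$ is the only vertex of $Q$ with a neighbor in $T$. Put $z:=\sr(Q)$. Since $T\cup(Q-y)$ induces a forest,
\begin{equation}\label{eq:forest}
W+z\le2\nu+r_y.
\end{equation}
For each branch $K$ that contains a neighbor of $y$, choose such a neighbor at the fewest tree edges from $u$. Let $P_K$ be the tree path from $u$ to this neighbor, with $u$ removed. Then $y$ has exactly one neighbor in $P_K$. In each of the following cases we compare $T$ with another induced tree.

\textbf{Case 1:} $y$ is adjacent to $u$. Then $u$ and $Q$ form an induced path $P$, so $r_u+z\le W$. By~\eqref{eq:forest},
\[
\ell(P)=r_u+2z\le W+z\le2\nu+r_y\le3\nu.
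\]

\textbf{Case 2:} all neighbors of $y$ in $T$ lie in one branch $K$. Then $(T\setminus K)\cup P_K\cup Q$ induces a tree, so $\sr(P_K)+z\le\sr(K)\le W/2$. The path $P$ formed by $u$, $P_K$, and $Q$ satisfies
\[
\ell(P)=r_u+2\,\sr(P_K)+2z\le r_u+W\le3\nu.
\]

\textbf{Case 3:} $y$ is not adjacent to $u$ and has neighbors in two branches $K$ and $K'$, say with $\sr(P_K)\le\sr(P_{K'})$. Then $P_K\cup P_{K'}\cup Q$ induces a tree, so $2\,\sr(P_K)+z\le W$. Also $r_u+r_y\le\nu$, because $\{u,y\}$ is independent. By~\eqref{eq:forest}, the path $P$ formed by $u$, $P_K$, and $Q$ satisfies
\[
\ell(P)=r_u+2\,\sr(P_K)+2z\le r_u+W+z\le2\nu+r_u+r_y\le3\nu.\qedhere
\]
\end{proof}

\appendix

\section{$(3+\epsilon)$-approximation for generalized lower bounds.}

In this setting from~\cite{BERW}, each $i\in X$ has a family $\calx_i\subseteq2^X$ that is closed under taking supersets. A solution consists of at most $k$ distinct centers $i$ and pairwise disjoint clusters $X_i\in\calx_i$ that together miss at most $m$ points. Its cost is $\sum_i\max_{j\in X_i}d(i,j)$, where an empty cluster costs zero. Call a ball $B(i,r)$ \emph{admissible} if $B(i,r)\in\calx_i$. As in~\cite{BERW}, we assume that the smallest admissible radius of each center is known, so admissibility can be tested.

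\begin{thm}
For every fixed $\epsilon>0$, there is a deterministic polynomial time $(3+\epsilon)$-approximation algorithm for \textsc{Minimum Sum of Radii} with generalized lower bounds, with and without outliers.
\end{thm}

\begin{proof}
Enclose each cluster of an optimal solution in the smallest ball around its center. This gives a family $O$ of at most $k$ admissible balls that covers at least $n-m$ points and has $\sr(O)=\OPT$.

Follow the proof of Theorem~\ref{thm:main} with this $O$, allowing only admissible balls in $G$ and $\calb$. Before applying Lemma~\ref{lem:compute}, remove from $X'$ the points that $\calb$ does not cover, keeping $q$ unchanged. Since $O'\subseteq\calb$, the assumption of the lemma still holds. The bounds on the cost, the number of clusters, and the number of outliers follow as before.

The clusters $X(C)$ are pairwise disjoint, because components are defined by intersections in all of $X$. Each cluster contains an admissible ball around its own center $i$. Hence the centers are distinct and $X(C)\in\calx_i$.
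\end{proof}

\end{document}
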